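# Nearly Tight Trade-offs between Margin, Confidence and δ for k-Anonymity Servers with Small Thresholds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A k-anonymity server announces at every step whether at least $k$ distinct users joined an interest group in the last $w$ steps. Epasto et al. [1] make it differentially private by restarting AboveThreshold [2] every $w$ steps, which gives margin $O(\varepsilon^{-1}\ln(w/\delta))$. (Their algorithm repeats a *true* answer until the next restart, so its guarantee for *true* concerns the step at which that answer first appears.) They also evaluate it at 99% confidence, where the error in one step is smaller than the error over a window.

A browser that consults the server reads only one answer. We therefore ask how small the margin of any server can be if each answer must be correct with probability $1-\beta$. Write

$$L=\ln w,\qquad D=\ln(1/\delta),\qquad \ell=\ln(1/\beta),\qquad \mu=\min\{D,\ell\},$$

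$$F=\min\left\{L,\ \sqrt{LD\mu}+L^{2/3}\ell^{1/3}\right\}.$$

**Theorem 1.1.** *Let $w$ exceed an absolute constant, and let $0<\varepsilon\le1$, $0\le\delta\le(\varepsilon/L)^2$ and $1/w\le\beta\le1/100$. Let $A^*$ be the least margin at confidence $1-\beta$ of an online $(\varepsilon,\delta)$-DP server that runs for at least $w$ steps.*

1. *For every $k\ge 1$, $A^*=\Omega(\min\{k,F/\varepsilon\})$.*
2. *For $k\le L^{10}/\varepsilon$, $A^*\le(\ln\ln w)^{O(1)}\min\{k,F/\varepsilon\}$.*

There are four regimes. The first applicable row gives the order of $F$.

| Condition | Order of $F$ |
|---|---|
| $D\mu\ge L$ | $L$ |
| $\ell\le D$ and $D^3\ell\ge L$ | $\sqrt{LD\ell}$ |
| $\ell>D$ and $D^6\ge L\ell^2$ | $D\sqrt L$ |
| otherwise | $L^{2/3}\ell^{1/3}$ |

When $\delta\le\beta$, the costs of confidence and privacy multiply. Once $\ln(1/\beta)\ln(1/\delta)\ge\ln w$, the $\ln w$ term of [1] is necessary even for a single answer, provided $k\ge L/\varepsilon$. This already happens at $\beta=\delta=e^{-\sqrt{\ln w}}$. If instead $D\mu$ and $\ell$ are both at most $L^{1-\Omega(1)}$, part 2 improves on [1] by a power of $\ln w$.

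The closest earlier bounds concern correctness at all steps simultaneously. For fixed $\varepsilon$, Dwork et al. [5] count $n$ events over $w$ steps with error $O(\log w+\log^2n)$. Cohen et al. [6] show that a threshold monitor that halts at its first positive answer needs margin $\Omega(\log w)$, even for $\delta$ of order $1/\log w$. Tight bounds for continual counting, including per-step squared error, appear in [8, 9, 10]. They use dense streams and numerical outputs, and give only polylogarithmic bounds in $n$ for streams with $n$ events. Ghazi et al. [7] estimate distinct counts in windows with polylogarithmic error. None of these results gives either part of Theorem 1.1.

We borrow private partitions from [5], the passage from windows to counting from [7], and the sampling of tree levels from [11]. Our adversaries use nested intervals, as in [6]. One analysis combines the chain rule with Hellinger distance, as in [12]. The other uses the Hilbert kernel, familiar from the discrepancy of greater-than [13].

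Section 2 fixes the model. Section 3 builds the server from a counter, and Section 4 constructs the counter. Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Inputs and outputs

The steps are $0,\dots,T-1$, with $T\ge w$. A dataset is a set of joins $(u,t)$, fixed in advance. Let $c_t$ be the number of distinct users with a join in $[t-w+1,t]$. A server outputs bits $o_t$. It is *online* if the law of $o_{\le t}=(o_0,\dots,o_t)$ depends only on joins at steps up to $t$.

**Definition 2.1** (Margin). *A server has margin $A\in\{1,2,\dots\}$ at confidence $1-\beta$ if, for every dataset and step $t$,*

$$c_t\le k-A\implies\Pr[o_t=1]\le\beta,\qquad c_t\ge k+A\implies\Pr[o_t=0]\le\beta.$$

Always answering 1 gives margin $k+1$.

### 2.2 Differential privacy

As in [1], neighboring datasets differ by adding or removing one join.

**Definition 2.2** (Differential Privacy). *An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.*

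We use the Laplace mechanism, basic composition, and three more standard facts.

- **Group privacy.** Inputs at distance at most $r$ satisfy $P'(E)\le e^{r\varepsilon}(P(E)+\min\{r,1/\varepsilon\}\delta)$.
- **AboveThreshold** [2]. Add $\mathrm{Lap}(2/\varepsilon)$ to a threshold and independent $\mathrm{Lap}(4/\varepsilon)$ to each of a sequence of sensitivity-1 queries. Reporting the first noisy query to reach the noisy threshold, if any, is $\varepsilon$-DP.
- **Tree mechanism** [3, 4]. The prefix sums of $N$ counts can be released online under $\varepsilon$-DP. Each error is a sum of $O(\log 2N)$ Laplace variables of scale $O(\varepsilon^{-1}\log 2N)$.

The hypotheses of Theorem 1.1 hold throughout. Put $\Lambda=\ln L$, and let $\tilde O$ hide fixed powers of $\Lambda$. Sections 3 and 4 assume $k\le L^{10}/\varepsilon$ and prove $(O(\varepsilon),O(\delta))$-DP. This suffices, since running with $\varepsilon/C$ and $\delta/C^2$ preserves the hypotheses and changes $F/\varepsilon$ by a constant factor.

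## 3 The Server Algorithm

A *counter* receives at most $n=4k$ events during steps $0,\dots,w-1$, and estimates online how many have occurred. Neighboring streams differ in one event. Theorem 4.1 below gives an $(O(\varepsilon),O(\delta))$-DP counter whose error at any fixed step is $\tilde O(F/\varepsilon)$ with probability at least $1-\beta/2$.

**Algorithm 1: Server.** Do the following in each block of $w$ steps, breaking ties by a fixed order on users.

1. Let Old be the $2k$ users with the latest joins in the previous block. Let New be the first $2k$ users to join in the current block. If there are fewer, take all of them.
2. Call a user *present* at $t$ if it is in Old and its last join in the previous block is at a step $\ge t-w+1$, or if it is in New and has joined in this block by step $t$. Everyone is absent before the block starts.
3. Feed changes from absent to present to one fresh counter, and the opposite changes to another.
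4. Output 1 if the first estimate minus the second is at least $k$.

**Corollary 3.1.** *Part 2 of Theorem 1.1 holds.*

*Proof.* Each counter receives at most $4k$ events. An added join affects New in one block and Old in the next. In each list it changes the joining user's entry and evicts at most one other user. The counter inputs therefore change by $O(1)$ deletions followed by $O(1)$ insertions, and group privacy applies.

Every present user is counted in $c_t$. If a user counted in $c_t$ is absent, it was excluded from one of the lists, and all $2k$ members of that list are present. So the number present lies between $\min\{c_t,2k\}$ and $c_t$.

With probability at least $1-\beta$, this number is estimated with error less than some $A=\tilde O(F/\varepsilon)$. If $A\le k$, the server has margin $A$. Otherwise we use the server that always answers 1. □

## 4 The Counting Algorithm

**Theorem 4.1.** *Under the assumptions of Section 2, there is an $(O(\varepsilon),O(\delta))$-DP counter whose error at any fixed step is $\tilde O(F/\varepsilon)$ with probability at least $1-\beta/2$.*

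### 4.1 Cutting the stream

A *node* of level $i$ is an interval $[j2^i,(j+1)2^i)$ with $j\ge0$ even. Exactly one node $v_t$ has last step $t$. The binary expansion of $t+1$ partitions $[0,t]$ into a set $\mathcal P(t)$ of nodes of distinct levels. There are $O(L)$ levels.

Let $C_1$ be a large constant. Set $M=C_1D/\varepsilon$ if $F<L$, and $M=C_1L/\varepsilon$ if $F=L$. Sections 4.2 and 4.3 prove the following lemma.

**Lemma 4.2.** *If $F<L$, there is an $(O(\varepsilon),O(\delta))$-DP counter, the light counter, with this guarantee. At any step $t$ for which every node of $\mathcal P(t)$ holds at most $M$ events, its error is $\tilde O(F/\varepsilon)$ with probability at least $1-\beta/4$.*

**Algorithm 2: Counter for $F<L$.** Time is cut into segments. Each segment draws $\zeta\sim\mathrm{Lap}(2/\varepsilon)$ and runs a fresh light counter on its own events, using the original time axis. At step $t$:

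1. Let $q_t$ be the number of events of the current segment in $v_t$. Draw $\zeta_t\sim\mathrm{Lap}(4/\varepsilon)$.
2. Close the segment if $q_t>M$, and keep it open if $q_t<M/4$. Otherwise close it if and only if $q_t+\zeta_t\ge M/2+\zeta$.
3. If it closes, pass its total to a tree mechanism of capacity $\lceil\varepsilon n\rceil$.
4. Output the tree's estimate, plus the light counter's estimate if the segment is still open.

*Proof of Theorem 4.1.* Suppose $F<L$, and fix neighboring streams. Let $U$ be the set of steps $t$ for which $v_t$ contains an event of the larger stream. Then $|U|=O(nL)=e^{O(D)}$.

Consider an ideal process that applies only the noisy test, and only at steps in $U$. The probability of a sequence of cuts is a product of AboveThreshold probabilities, one per segment. Only one factor depends on the extra event, so this process is $\varepsilon$-DP. On either stream it agrees with the real process if its at most $2|U|+1$ noises all have magnitude below $M/8$. For large $C_1$, this fails with probability at most $\delta$.

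The cuts are therefore $(\varepsilon,O(\delta))$-DP. Given the cuts, the extra event affects one total and one light counter. Composition proves privacy.

Closed segments have at least $M/4\ge1/\varepsilon$ events, so the tree's capacity suffices. Its error is $\tilde O(\ell/\varepsilon)$ with probability at least $1-\beta/4$, and $\ell\le F$. If the segment is open after step $t$, every node of $\mathcal P(t)$ either ended before the segment began or was tested without closing it. Each therefore holds at most $M$ events of the segment, and Lemma 4.2 applies.

For $F=L$ we use the construction of [5]. Let $q_t$ count the whole current segment, use only the noisy test, and omit the light counter. The product argument gives pure privacy. With probability at least $1-\beta/4$, all noises have magnitude below $M/8$. In that case closed segments have at least $M/4$ events and the open segment has at most $M$. The error is $\tilde O(L/\varepsilon)$. □

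### 4.2 Splitting the count into classes

From now on $F<L$, which gives

$$F^3\ge L^2\ell,\qquad F^2\ge LD\mu,\qquad F^2\ge L\ell,\qquad D\le F. \tag{1}$$

Let $a(v)$ be the number of events in a node $v$. Let $p_j(v)$ be the number of events that precede $v$ within the dyadic interval $j$ levels above it. In particular, $p_1(v)=0$.

**Observation 4.3.** *Take any nodes of $\mathcal P(t)$ lying within $j$ consecutive levels, and let $v$ be the lowest. Together they hold at most $a(v)+p_j(v)$ events.*

Indeed, each of the others precedes $v$, and its dyadic parent contains $v$.

Let $\sigma$ range over $1,2,4,\dots$, up to the first value that is at least $\varepsilon M$. Thus $\sigma=O(D)$. Write $s=\sigma/\varepsilon$. Let $\varphi_\sigma$ be the piecewise linear function through $(s/2,0),(s,s),(2s,0)$ that vanishes elsewhere. For $\sigma=1$, replace the first point by $(0,0)$. These functions are 2-Lipschitz and satisfy $0\le\varphi_\sigma(a)\le a$. They sum to $a$ on $[0,M]$.

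Let $G_\sigma$ be the largest power of two not exceeding $\sigma L/F$. By (1), $G_\sigma=O(L)$. A *class* is a pair $(\sigma,g)$ with $g\in\{2,4,\dots,G_\sigma\}$, so there are $O(\Lambda^2)$ classes. For each class define

$$f(v)=\varphi_\sigma(a(v))\left[\chi(p_g(v))-\chi(p_{g/2}(v))\right],\qquad \chi(p)=\operatorname{clip}_{[0,1]}(p/s-1).$$

Informally, the class counts nodes of size about $s$ for which another $s$ events first appear about $g$ levels higher.

**Lemma 4.4.** *If every node of $\mathcal P(t)$ holds at most $M$ events, then the sum of $f(v)$ over all classes and all $v\in\mathcal P(t)$ is within $\tilde O(F/\varepsilon)$ of the true count.*

*Proof.* The sum over $g$ telescopes, leaving the deficit

$$\sum_\sigma\sum_{v\in\mathcal P(t)}\varphi_\sigma(a(v))\left[1-\chi(p_{G_\sigma}(v))\right].$$

A nonzero term has $a(v)<2s$ and $p_{G_\sigma}(v)<2s$. By Observation 4.3, any $G_\sigma$ consecutive levels contribute at most $4s$. So each $\sigma$ contributes $O(sL/G_\sigma)=O(F/\varepsilon)$. □

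### 4.3 Estimating one class

A class is *large* if $\sigma\ge\Lambda^4$, and *small* otherwise. A node is *active* if $a<3s$, $p_g>s/2$ and $p_{g/2}<3s$. In a large class we also require $a>s/4$, and we define a score

$$d(v)=\operatorname{clip}_{[0,s/4]}\min\{a-s/4,\ 3s-a,\ p_g-s/2,\ 3s-p_{g/2}\}.$$

In a small class, put $d=0$. Inactive nodes have $f=d=0$. In a large class, $f(v)\ne0$ implies $d(v)=s/4$.

For a small class let $\nu=1$. For a large class let $\nu$ be the largest power of two not exceeding $\min\{g,\sigma/\Lambda^4\}$. Set

$$\omega=g/\nu,\qquad \varepsilon_0=\varepsilon/\Lambda^2,\qquad \lambda=\nu/\varepsilon_0.$$

If $\omega>1$, then $\nu>\sigma/(2\Lambda^4)$. Hence

$$\omega=\tilde O(L/F),\qquad\text{and}\qquad s=\tilde O(\lambda)\ \text{ whenever }\omega>1. \tag{2}$$

Group the levels into *bands* of $g$ consecutive levels, padding the last band. Divide each band into $\omega$ *slabs* of $\nu$ levels. A *cell* of the slab $[i\nu,(i+1)\nu)$ consists of the slab's nodes inside one dyadic interval of level $(i+1)\nu$. A cell has fewer than $2^\nu$ nodes. The nodes of $\mathcal P(t)$ in a slab tile an initial part of one cell's interval.

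**Algorithm 3: Estimator for one class.**

1. Select one uniformly random slab in each band, independently.
2. When a node $v$ of a selected slab ends, compute $f(v)+\xi_v$ and $d(v)+\xi'_v$, with independent $\mathrm{Lap}(\lambda)$ noises.
3. In a small class, accept every node. In a large class, run AboveThreshold in each selected cell on the scores $d(v)$, in order of the nodes' last steps, with budget $\varepsilon_0$ and threshold $s/8$. Accept $v$ if this run has fired at or before $v$ and $d(v)+\xi'_v\ge s/8$.
4. At step $t$, let $Z_i$ be the sum of $f(v)+\xi_v$ over accepted nodes of $\mathcal P(t)$ in slab $i$, clipped to $[-\Lambda^4s,\Lambda^4s]$. Output $\omega\sum_{i\text{ selected}}Z_i$.

**Lemma 4.5.** *Algorithm 3 is $O(\varepsilon_0)$-DP.*

*Proof.* Fix the selected slabs and add an event at step $x$. Call a node *relevant* if it is active in either stream. Only relevant nodes can change their value of $f$ or $d$. Measure all counts in the larger stream. Since $s\ge1$, a relevant node has $a<4s$, $p_g>s/2$ and $p_{g/2}<4s$. In a large class it also has $a>s/4$.

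If relevant nodes $v\subset v'$ are at least $g$ levels apart, then $a(v')\ge a(v)+p_g(v)>a(v)+s/2$. A chain with such gaps has at most eight members. The relevant nodes containing any given step therefore lie in at most 16 bands. Consequently:

(∗) Each step lies in at most $16\nu$ selected relevant nodes, which belong to at most 16 cells.

A node containing $x$ changes $f$ by at most 2 and $d$ by at most 1. By (∗), the total change over selected nodes of this kind is $O(\nu)$.

Now let $v$ be a changed node that does not contain $x$. Either the new event is counted in $p_{g/2}(v)<4s$, or only $p_g(v)$ changes. In the latter case $p_g(v)<3s$, because $f$ and $d$ are constant in $p_g$ beyond $2s$. In both cases $x$ precedes $v$, and fewer than $8s$ events lie in $[x,\max v]$. By considering the last such node, we see that all of them draw their events from one set of fewer than $8s$ events.

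At such a node, $f$ changes by at most $a(v)/s$. In a large class, $d$ changes by at most $1\le4a(v)/s$. By (∗), the total change over selected nodes is at most $(5/s)(8s)(16\nu)=O(\nu)$. So step 2 is $O(\varepsilon_0)$-DP.

In a large class, each selected cell containing such a node accounts for more than $s/4$ of these events. By (∗), there are $O(1)$ such cells. Thus only $O(1)$ AboveThreshold runs are affected, and their queries have sensitivity 1. □

*Proof of Lemma 4.2.* The light counter adds the estimates of all classes, with one repair described below. Before the repair it is $O(\varepsilon)$-DP. By Lemma 4.4, it suffices to estimate each class within $\tilde O(F/\varepsilon)$ with failure probability $\beta/L$.

Fix a class and a step $t$. Let $f_i$ be the sum of $f$ over the nodes of $\mathcal P(t)$ in slab $i$. For the analysis, define $Z_i$ for unselected slabs too. By Observation 4.3, the active nodes of $\mathcal P(t)$ in one band hold at most $12s$ events. So $\sum f_i\le12s$ in each band, and in a large class each band has at most 48 active nodes of $\mathcal P(t)$.

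Let $Z_i^*=f_i+\sum\xi_v$. The sum is over the accepted nodes of $\mathcal P(t)$ in slab $i$, restricted to active nodes if the class is large. Acceptance is independent of the $\xi_v$, so $\mathbb EZ_i^*=f_i$.

In a large class, $\lambda\le s/\Lambda^2$. Moreover, the probability that some AboveThreshold noise in a given cell has magnitude at least $s/16$ is at most

$$2^\nu e^{-\sigma/(64\Lambda^2)}\le\theta:=e^{-\sigma/(100\Lambda^2)}\le e^{-\Lambda^2/100}.$$

Hence, except with probability $e^{-\Omega(\Lambda^2)}$, all nodes of $\mathcal P(t)$ with $f\ne0$ are accepted and all inactive ones are rejected. In every class, $|Z_i^*|$ exceeds the clipping bound with probability $e^{-\Omega(\Lambda^2)}$. So $\Pr[Z_i\ne Z_i^*]\le e^{-\Omega(\Lambda^2)}$. Both variables have fourth moment $\tilde O(s^4)$, and $s=O(L/\varepsilon)$. Cauchy–Schwarz gives

$$\mathbb E(Z_i-Z_i^*)^2\le L^{-4}\varepsilon^{-2}. \tag{3}$$

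For a fixed set $\mathcal S$ of slabs, put

$$\Delta(\mathcal S)=\sum_{i\in\mathcal S}\left(\omega\,\mathbf 1[i\text{ selected}]\,Z_i-f_i\right).$$

This is a sum of $O(L/g)$ independent terms, one per band, each of magnitude $\tilde O(\omega s)$. By (3), its mean has magnitude $O(1/\varepsilon)$. The error of the class is $\Delta(\text{all slabs})$.

*Small classes.* Here $\omega=g$ and $s=\tilde O(1/\varepsilon)$. Hoeffding's inequality, (2) and (1) bound the error by

$$\tilde O\left(\sqrt{Lg\ell}/\varepsilon\right)=\tilde O\left(L\sqrt{\ell/F}/\varepsilon\right)=\tilde O(F/\varepsilon).$$

*Large classes.* The variance of one band's term is at most

$$2(\omega-1)\sum_i f_i^2+2\omega\sum_i\mathbb E(Z_i-f_i)^2=O\left((\omega-1)s^2+\omega\lambda^2\right)=\tilde O(g\nu/\varepsilon^2),$$

by (3) and (2). The total variance is therefore $\tilde O(LD/\varepsilon^2)$. By Bernstein's inequality, for $u\ge1$, with probability at least $1-2e^{-u}$,

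$$|\Delta(\mathcal S)|\le\tilde O\left(\varepsilon^{-1}\left(\sqrt{LDu}+LDu/F\right)\right). \tag{4}$$

If $\ell\le D$, take all slabs and $u=\ell+2\Lambda$. By (1), the bound is $\tilde O(F/\varepsilon)$, as required.

*Large classes when $\ell>D$.* Call a slab *occupied* if its nodes in $\mathcal P(t)$ hold an event. Let $\mathcal S_t$ be the set of occupied slabs. If $i$ is the lowest one, the random variable $\Delta(\mathcal S_t)$ depends on $t$ only through $i$ and $\lfloor(t+1)/2^{i\nu}\rfloor$. The corresponding cell contains an event. So as $t$ varies, only $O(Ln2^\nu)=e^{O(D)}$ different variables occur.

Apply (4) with $u$ a large constant multiple of $D$. On every stream, with probability at least $1-\delta$, all these variables in all large classes are bounded in magnitude by a fixed $V=\tilde O(F/\varepsilon)$.

The algorithm can compute $\Delta(\mathcal S_t)$ online. The repair subtracts it from the estimate whenever its magnitude exceeds $V$. This changes the law of the entire output by at most $\delta$ in total variation, so the light counter is $(O(\varepsilon),O(\delta))$-DP. Occupied slabs now contribute error at most $V$ with certainty.

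An unoccupied slab has $f_i=0$. It has $Z_i\ne0$ only if AboveThreshold fired while all scores so far were zero, which has probability at most $\theta$. The probability that this happens in at least $j$ selected slabs is at most $(O(L)\theta)^j\le\theta^{j/2}$. So, with probability at least $1-\beta/L$, it happens in $\tilde O(\ell/\sigma)$ of them. Their total contribution is

$$\tilde O(\omega s\ell/\sigma)=\tilde O\left(L\ell/(F\varepsilon)\right)=\tilde O(F/\varepsilon).\qquad\square$$

## 5 Bounds on the accuracy of every server

Fix an online $(\varepsilon,\delta)$-DP server with margin $A\le k$. We use only the first $w$ steps, during which no join expires. The *base dataset* has $k-A$ users joining at step 0, so on it each answer is 1 with probability at most $\beta$.

Both proofs choose integers $h,r$ and suppose that $2A\le hr$. They split $2A$ new users into $h$ *batches* of size at most $r$, and insert one batch per round. This leads to a step with count $k+A$ whose answer is wrong too often.

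The first lemma replaces approximate privacy by a bounded likelihood ratio without changing the past.

**Lemma 5.1.** *Let laws $P,P'$ on $\{0,1\}^w$ agree before step $x$. Suppose $P'(E)\le(K/2)P(E)+\gamma$ for all $E$, where $K\ge2$. Let $\tau$ be the first $t$ with $P'(o_{\le t})>KP(o_{\le t})$, or $\infty$ if there is none. Then $P'(\tau<\infty)\le2\gamma$. Moreover, some law $\tilde P\le KP$ agrees with $P$ before $x$ and satisfies*

$$\tilde P(o_{\le t})\ge P'(o_{\le t})\quad\text{whenever }\tau>t.$$

*In particular, $\tilde P$ and $P'$ are within total variation distance $2\gamma$.*

*Proof.* The event $E=\{\tau<\infty\}$ is a disjoint union of prefixes on which $P'>KP$. Hence $P'(E)\le P'(E)/2+\gamma$.

For a prefix $\pi=o_{\le t}$, let $m(\pi)=P'(\pi)\mathbf 1[\tau>t]$. Then $m\le KP$ and $m(\pi0)+m(\pi1)\le m(\pi)$. Give the empty prefix mass 1. Any mass $\tilde P(\pi)\in[m(\pi),KP(\pi)]$ can be split between $\pi0$ and $\pi1$ so that both obey the corresponding bounds. This defines $\tilde P$ recursively. Before $x$ we have $m=P$, which forces $\tilde P=P$ there. □

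### 5.1 Large batches

**Theorem 5.2.** *Under the hypotheses of Theorem 1.1, a margin $A\le k$ satisfies $A=\Omega(\varepsilon^{-1}\min\{L,\sqrt{LD\mu}\})$.*

We track the affinity

$$B_t(Q,P)=\sum_{o_{\le t}}\sqrt{Q(o_{\le t})P(o_{\le t})},$$

which is nonincreasing in $t$, with $B_{-1}=1$. Write $H^2$ for one minus the affinity. We use that $H$ is a metric, that marginalizing cannot increase it, and that $\mathrm{KL}\ge2H^2$.

The next lemma shows that, up to small additive terms, a well-placed batch destroys only a small *fraction* of the remaining affinity.

**Lemma 5.3.** *Let $b\ge6\ln K$ be an integer, and let $I$ be an interval whose length is a power of 3 and at least $9^b$. Let $Q$ be any law. For each $x\in I$, let $P,P_x$ satisfy the hypotheses of Lemma 5.1 at step $x$. Then there are intervals $U,I'\subset I$, with $U$ before $I'$ and $|I'|\ge9^{-b}|I|$ a power of 3, such that $P_U=\operatorname{avg}_{x\in U}P_x$ satisfies*

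$$B_{\max I'}(Q,P_U)\ge\left(1-\frac{6\ln K}{b}\right)B_{\max I}(Q,P)-2\cdot3^{-b}-\sqrt{2\gamma}.$$

*Proof.* Split $I$ into $3^b$ equal intervals. Across one of them, $J=(t_0,t_1]$, the affinity $B_t(Q,P)$ drops by at most $3^{-b}$. Give each prefix $\pi=o_{\le t_0}$ weight $\sqrt{Q(\pi)P(\pi)}$, and ignore prefixes of weight zero. The total weight is $B=B_{t_0}(Q,P)\ge B_{\max I}(Q,P)$.

For two laws, let $W_t$ be the weighted sum, over $\pi$, of $H^2$ between their conditional laws of $o_{\le t}$ given $\pi$. If $P'$ agrees with $P$ through $t_0$, then

$$B_t(Q,P')=B-W_t(Q,P')\qquad(t\in J). \tag{5}$$

In particular, $W_t(Q,P)\le3^{-b}$.

Take $\tilde P_x$ from Lemma 5.1, and write $\tilde P_v$ for its average over $x\in v$. Condition all laws on a prefix $\pi$, and draw $x$ uniformly from $J$. We still have $\tilde P_x\le KP$, so the mutual information between $x$ and $o\sim\tilde P_x$ is at most $\ln K$.

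Subdivide $J$ into a ternary tree of depth $b$, in which an interval $v$ has children $v_0,v_1,v_2$ from left to right. The chain rule gives

$$\ln K\ge\sum_{j<b}\ \operatorname*{avg}_{v\text{ at depth }j}\ \frac13\sum_{i=0}^2\mathrm{KL}(\tilde P_{v_i}\|\tilde P_v)\ge\frac13\sum_{j<b}\ \operatorname*{avg}_{v\text{ at depth }j}H^2(\tilde P_{v_0},\tilde P_{v_2}).$$

Now sum over $\pi$ with its weight. For some $v$, the weighted sum of $H^2(\tilde P_{v_0},\tilde P_{v_2})$ is at most $3B\ln K/b$. Put $U=v_0$, $I'=v_1$ and $t=\max v_1$. Through step $t$, the law $\tilde P_{v_2}$ agrees with $P$. Therefore $W_t(P,\tilde P_U)\le3B\ln K/b$, and

$$W_t(Q,\tilde P_U)\le2W_t(Q,P)+2W_t(P,\tilde P_U)\le2\cdot3^{-b}+6B\ln K/b.$$

Apply (5) to $\tilde P_U$. Finally, $P_U$ is within total variation distance $2\gamma$ of $\tilde P_U$. By Cauchy–Schwarz, passing to $P_U$ lowers the affinity by at most $\sqrt{2\gamma}$. □

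*Proof of Theorem 5.2.* Put $D_0=\min\{D,L/10^4\}\ge2\ln L$ and $\mu_0=\min\{\ell,D_0,L/D_0\}$. Choose

$$h=\left\lfloor\tfrac1{100}\sqrt{L\mu_0/D_0}\right\rfloor,\qquad r=\left\lfloor\frac{D_0}{4\varepsilon}\right\rfloor,\qquad b=\left\lfloor\frac L{3h}\right\rfloor.$$

Then $1\le h\le\sqrt L/100$, $b\ge L/(4h)\ge25D_0$, and $9^{bh}\le w$. Since $\delta/\varepsilon\le\sqrt\delta/L$, group privacy lets us use $K=2e^{D_0/4}$ and $\gamma=e^{-D_0/4}/L$ for a batch.

Suppose $2A\le hr$. Let $Q$ be the output law on the base dataset. Start with $P=Q$ and $I=[0,9^{bh})$. In each round, let $P_x$ be the law obtained by adding the next batch at $x$. Apply Lemma 5.3, place the batch at an independent uniform step of $U$, and continue with $P_U$ and $I'$. The hypotheses persist, because privacy inequalities and agreement on prefixes survive averaging over the earlier placements.

Each round loses a fraction at most $\eta=12D_0h/L\le0.12$, where $h\eta\le12\mu_0/10^4$. It also loses an additive term at most $2e^{-D_0/8}/\sqrt L$. At the last step $t$ of the final interval, therefore,

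$$B_t(Q,P)\ge e^{-\mu_0/10}-0.02e^{-D_0/8}\ge0.98\,\beta^{1/10}.$$

All batches precede $t$, so accuracy gives $Q(o_t=1)\le\beta$ and $P(o_t=0)\le\beta$. Hence $B_t(Q,P)\le2\sqrt\beta$, a contradiction for $\beta\le1/100$. We conclude that

$$2A>hr=\Omega\left(\sqrt{LD_0\mu_0}/\varepsilon\right)=\Omega\left(\varepsilon^{-1}\min\{L,\sqrt{LD\mu}\}\right).\qquad\square$$

### 5.2 Small batches

The next bound holds even when $\beta$ is far smaller than $\delta$. To keep the additive privacy term from being amplified, we censor the output at the stopping times of Lemma 5.1.

**Theorem 5.4.** *Under the hypotheses of Theorem 1.1, a margin $A\le k$ satisfies $A=\Omega(\varepsilon^{-1}L^{2/3}\ell^{1/3})$.*

*Proof.* Choose

$$h=\lfloor L^{2/3}\ell^{1/3}/100\rfloor,\qquad r=\lfloor1/\varepsilon\rfloor,\qquad R=\lfloor w^{1/(2h)}\rfloor,\qquad N=R^2-2R.$$

Then $\ln R\ge L/(4h)\ge25$. For a batch we may take $K=6$ and $\gamma=3\delta/\varepsilon$. Suppose $2A\le hr$.

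*The adversary.* Maintain a dataset with output law $P$, an interval $I$, and a stopping time $\tau$ of the output. Start with the base dataset, $I=[0,R^{2h})$ and $\tau=\infty$.

In each round, split $I$ into equal intervals $J_0,\dots,J_{R^2-1}$. Draw $x$ uniformly from the $N$ integers in $[R,R^2-R)$. Independently draw $j\in\{1,\dots,R\}$ with probability proportional to $1/j$. Add a batch at the first step of $J_x$, giving a law $P_x$. Obtain $\tau_x$ and $\tilde P_x$ from Lemma 5.1. Continue with $I'=J_{x+j}$ and $\tau'=\min\{\tau,\tau_x\}$.

After round $i$, define

$$\Psi_i=\mathbb E\sqrt{\operatorname{avg}_{t\in I}\,o_t\mathbf 1[t<\tau]},$$

where the expectation covers both the adversary and the server. Jensen's inequality gives $\Psi_0\le\sqrt\beta$.

*One round.* Fix the state before the round. Let $\phi_y=(\operatorname{avg}_{t\in J_y}o_t\mathbf 1[t<\tau])^{1/2}$, and define $\phi'_y$ in the same way using $\tau'$. Taking increments over time writes $\phi_y=\sum_t z_t$, with $z_t\ge0$ determined by $o_{\le t}$. Then $\phi'_y=\sum_tz_t\mathbf 1[t<\tau_x]$, so Lemma 5.1 gives $\mathbb E_{P_x}\phi'_y\le\mathbb E_{\tilde P_x}\phi_y$.

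Define the truncated Hilbert transform

$$(\mathcal H\phi)_x=\sum_{j=1}^R\frac{\phi_{x+j}-\phi_{x-j}}j.$$

Since $\sum_{j\le R}1/j\ge\ln R$, we have $\mathbb E_j\phi_{x+j}\le\mathbb E_j\phi_{x-j}+|(\mathcal H\phi)_x|/\ln R$. Each $\phi_{x-j}$ is determined before the batch arrives, so it has the same mean under $\tilde P_x$ and $P$. Also $\tilde P_x\le6P$. Therefore

$$\mathbb E_{x,j}\mathbb E_{P_x}\phi'_{x+j}\le\mathbb E_P\left[\mathbb E_{x,j}\phi_{x-j}+\frac6{\ln R}\mathbb E_x|(\mathcal H\phi)_x|\right]. \tag{6}$$

Fix an output, and let $m$ and $\varsigma$ be the mean and standard deviation of the $R^2$ numbers $\phi_y$. The first term in the bracket is at most $(R^2/N)m$.

The transform annihilates constants. Its Fourier multiplier has magnitude $2|\sum_{j\le R}\sin(j\alpha)/j|$, which is less than 9 by the classical bound $1+\pi$ on these sine sums. Parseval's identity, applied to $\phi-m$ extended by zero, gives $\mathbb E_x|(\mathcal H\phi)_x|\le9\sqrt{R^2/N}\,\varsigma$. By Cauchy–Schwarz, the bracket in (6) is at most

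$$\frac{R^2}N\left(m+\frac{54\varsigma}{\ln R}\right)\le\frac{R^2}N\sqrt{1+\frac{54^2}{\ln^2R}}\sqrt{m^2+\varsigma^2}\le e^{1500/\ln^2R}\sqrt{m^2+\varsigma^2}.$$

Since $m^2+\varsigma^2=\operatorname{avg}_{t\in I}o_t\mathbf 1[t<\tau]$, we obtain $\Psi_i\le e^{1500/\ln^2R}\Psi_{i-1}$. Hence

$$\Psi_h\le\sqrt\beta\,e^{24000h^3/L^2}\le\beta^{0.47}<1/2.$$

*The cost of censoring.* After round $i$, let $\rho_i=\Pr[\tau\in I]$ and $\kappa_i=\Pr[\tau\le\max I]$. Both start at zero. A batch leaves the probability of $\{\tau<\min I\}$ unchanged, and raises any probability $p$ to at most $3p+\gamma$. Also $P_x(\tau_x<\infty)\le2\gamma$, and each $J_y$ becomes $I'$ with probability at most $1/N$. Thus

$$\rho_i\le3\rho_{i-1}/N+3\gamma,\qquad \kappa_i\le\kappa_{i-1}+2\rho_{i-1}+3\gamma.$$

It follows that $\rho_i\le4\gamma$ and $\kappa_h\le11h\gamma<1/4$.

The final interval is a single step $t$ with $c_t=k+A$. Yet $\Pr[o_t=1]\le\Psi_h+\kappa_h<3/4$, contradicting accuracy. Hence $2A>hr$. □

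Theorems 5.2 and 5.4 together prove part 1 of Theorem 1.1.

**Caveats.** The upper and lower bounds differ by a power of $\ln\ln w$. They are asymptotic, and we claim no numerical improvement at the setting $w=168$ of [1]. The exponent 10 in the restriction on $k$ can be any constant, but for larger $k$ we prove only the lower bound. As in [1], privacy protects one join, and user identifiers are assumed exact.
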